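\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator\Hy{\mathcal{H}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pow{Pow}
\DeclareMathOperator\pr{P}
\DeclareMathOperator\KL{KL}
\newcommand{\Neq}{N_{\mathrm{eq}}}
\newcommand{\Nfix}{N_{\mathrm{fix}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}

\begin{document}

\title{Optimal design of two-sample randomization tests:\\ the price of equal group sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most comparisons of two groups use equal group sizes, although the best allocation depends on the distributions being compared. We determine how much this can cost when every design is analyzed with its most powerful randomization test. Let $\alpha$ be the level and $1-\beta$ the required power, with $\alpha\le\beta\le1/2$. As $\alpha\to0$, equal allocation needs at most $2/(e\log2)+o(1)\approx1.0615$ times as many subjects as the best design of prespecified total size, even if that design is response-adaptive and uses knowledge of the alternative. The bound is uniform over all pairs of distributions. Its constant is sharp, and it fails if $\beta$ may be arbitrarily small compared with $\alpha$. The main tool is a sharp extension of the Majani-Rumsey inequality of information theory to Gallager's function of every positive order. We also prove an exact result for every sample size and every pair of distinct distributions: among all fixed group sizes, the most balanced ones maximize the power of the most powerful permutation test averaged over $\alpha\in(0,1)$.
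\end{abstract}

\section{Introduction}

Anyone who plans an experiment with two groups has to decide how to divide the subjects between them. The usual choice is an even split. For comparing two means it can be poor, because the optimal group sizes are roughly proportional to the standard deviations \citep{dette2004}. As these are rarely known in advance, response-adaptive designs have been developed that learn the allocation during the experiment \citep{hu2006}.

\citet{buerkner2017} observed that the Wilcoxon-Mann-Whitney-test behaves differently. Using the normal approximation, they showed that equal groups are optimal for symmetric shift alternatives. For skewed and heteroscedastic examples they found that only a few percent of the sample is lost, and they left open whether other distributions lead to larger losses. \citet{happ2019} located the optimal allocation for this test within the same approximation. For binary outcomes and the Wald test, \citet{azriel2012} found the even split to be optimal or nearly so and questioned the benefit of adaptive designs. Each of these studies concerns one particular statistic.

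The present paper treats the design question for the non-parametric testing problem itself. We allow every pair of distributions, every rule for assigning subjects, and every test whose level is guaranteed by the random assignment. Theorem~\ref{thm:exact} shows that, among fixed group sizes, equal ones are exactly optimal for the power averaged over the level. Theorem~\ref{thm:main}, our main result, shows that the largest possible price of equal groups tends to $6.14\ldots\%$ additional subjects as $\alpha\to0$, provided that the required power lies between $1/2$ and $1-\alpha$.

This constant is known in information theory. \citet{majani1991} proved that the uniform input attains at least the fraction $(e\log2)/2$ of the capacity of any binary-input channel, and \citet{shulman2004} showed that the so-called Z-channels are extremal. Mutual information also determines the best Bahadur slope in the two-sample problem \citep{hajek1974}. For a fixed pair of distributions, fixed power and non-adaptive designs, the constant therefore comes from combining known results. If $\beta$ tends to zero like a power of $\alpha$, mutual information has to be replaced by the function of \citet{gallager1965}. Its extremal properties have been studied under the uniform input \citep{guillen2013,alsan2015}, but we have not found a sharp comparison of the uniform with the optimal input. Lemma~\ref{lem:gallager} provides one. To handle adaptive designs we borrow the idea of changing the order of this function between blocks of observations. It comes from the sphere packing bound for channels with feedback \citep{augustin1978,nakiboglu2019}. We choose the orders by the approachability strategy of \citet{blackwell1956} and obtain a bound that is uniform over all distributions.

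We now fix the notation. Let $F\ne G$ be distributions on $\mathbb R$ with densities $f_1=f$ and $f_0=g$ relative to some common measure. Ties are allowed. Subjects $t=1,\dots,N$ receive a group label $J_t\in\{0,1\}$ and then show an outcome $Z_t$. Given the past and $J_t$, the outcome has density $f_{J_t}$ under the alternative. Under the null hypothesis $\Hy_0$, both groups have the same unknown distribution.

A \emph{design} of size $N$ specifies the probability of each label given all earlier labels and outcomes. We write
\[
 \pi(j\,\|\,z):=\prod_{t=1}^N\pi_t(j_t\mid j_1,z_1,\dots,j_{t-1},z_{t-1}).
\]
In the \emph{fixed design} $(m,n)$ with $m+n=N$, a uniformly chosen set of $m$ subjects receives the label $1$. A function $\varphi(j,z)\in[0,1]$ is a \emph{randomization test} of level $\alpha$ if
\begin{equation}\label{level}
 \sum_{j\in\{0,1\}^N}\pi(j\,\|\,z)\,\varphi(j,z)\le\alpha\qquad\text{for all }z\in\mathbb R^N.
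\end{equation}
For fixed designs these are the permutation tests, which include the exact Wilcoxon-Mann-Whitney-test, all other exact rank tests, and Fisher's exact test. For adaptive designs, (\ref{level}) is the standard way to keep the level under $\Hy_0$ and also under time trends in the outcomes \citep{simon2011}. The power is
\[
 \Pow(\varphi)=\sum_j\int\varphi(j,z)\,\pi(j\,\|\,z)\prod_{t=1}^Nf_{j_t}(z_t)\,dz .
\]

\section{Randomization tests}

Consider a fixed design and a statistic $T(j,z)$. Let $J'$ be a second, independent assignment from the same design, and let $\tau$ be independent and uniform on $[0,1]$. The permutation test based on $T$ rejects if
\begin{equation}\label{pvalue}
 P_T:=\pr\big(T(J',Z)>T(J,Z)\mid J,Z\big)+\tau\pr\big(T(J',Z)=T(J,Z)\mid J,Z\big)
\end{equation}
is at most $\alpha$. By the Neyman-Pearson lemma, applied for each $z$, the choice $T(j,z)=\prod_tf_{j_t}(z_t)$ is most powerful at every level \citep{lehmann1949}. The choice $T(j,z)=\sum_tj_tz_t$ gives the one-sided permutation t-test.

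\subsection{Optimal design for the average power}

The \emph{average power} of such a test is $\int_0^1\pr(P_T\le\alpha)\,d\alpha=1-\E(P_T)$. Maximizing it means minimizing the expected p-value, a criterion due to \citet{dempster1965}. Let $X\sim F$ and $Y\sim G$ be independent.

\begin{theorem}\label{thm:exact}
Let $N\ge2$ and $F\ne G$. Among the fixed designs with $m+n=N$, the average power of the most powerful permutation test is a strictly decreasing function of $|m-n|$. The same holds for the one-sided permutation t-test if $X-Y$ has a log-concave density that is symmetric about a positive number.
\end{theorem}

\begin{proof}
Let $\Delta$ be the number of subjects with $J_t=1$ and $J'_t=0$. The same number have $J_t=0$ and $J'_t=1$. For both statistics, all other subjects cancel when $T(J',Z)$ is compared with $T(J,Z)$; in the case of the likelihood, their factors are almost surely positive. Hence (\ref{pvalue}) gives $\E(P_T)=\E\ell(\Delta)$, where $\ell(0)=1/2$ and the function $\ell$ does not depend on $m$ and $n$.

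For the likelihood, put $L_d(x,y):=\prod_{i\le d}f(x_i)g(y_i)$. Then $\ell(d)$ is the integral of $L_d(x,y)$ over the set where $L_d(y,x)>L_d(x,y)$, plus half its integral over the set where the two are equal. Exchanging $x$ and $y$ shows that
\[
 \ell(d)=\frac12\iint\min\{L_d(x,y),L_d(y,x)\}\,dx\,dy .
\]
Integrating out the last pair of coordinates gives $\ell(d)\le\ell(d-1)$, and $\ell(1)<1/2$ because $F\ne G$.

For the t-test, $\ell(d)=\pr(\sum_{i\le d}(X_i-Y_i)<0)$. The mean of $d$ independent variables with a common symmetric log-concave density becomes more peaked about its center as $d$ grows \citep{proschan1965}. So again $\ell$ is non-increasing and $\ell(1)<1/2$.

The distribution $\pr(\Delta=d)=\binom md\binom nd/\binom Nm$ is symmetric in $m$ and $n$, and
\[
 \frac{\pr(\Delta=d+1)}{\pr(\Delta=d)}=\frac{(m-d)(n-d)}{(d+1)^2}.
\]
If $m\le n-2$, passing to $(m+1,n-1)$ raises the numerator by $n-m-1>0$. Thus $\Delta$ increases in the likelihood ratio order, and hence stochastically, while $\pr(\Delta=0)$ decreases strictly. The claim follows from
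\[
 \E\ell(\Delta)=\frac12-\sum_{d\ge0}\big(\ell(d)-\ell(d+1)\big)\pr(\Delta>d).\qedhere
\]
\end{proof}

The condition for the t-test covers positive shifts of any log-concave density, however skewed. It also covers normal distributions with $\E X>\E Y$ and arbitrary variances. This does not contradict the unequal allocations for Welch's test, whose null hypothesis only requires equal means.

\subsection{Optimal design for a given level and power}

Let $\Nad$ be the smallest $N$ for which some design admits a randomization test of level $\alpha$ and power at least $1-\beta$. Design and test may depend on $F$, $G$, $\alpha$ and $\beta$. Define $\Nfix$ in the same way with fixed designs only, and $\Neq$ with fixed designs having $m=n$. Clearly $\Nad\le\Nfix\le\Neq$. In the terminology of \citet{buerkner2017}, $\Neq/\Nad-1$ is the deficiency of equal allocation, here measured against all designs.

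For $\rho>0$ we always write $p:=1+\rho$ and $s:=1/p$. For a proportion $\omega\in[0,1]$, Gallager's function is
\[
 \Gamma_\rho(\omega):=-\log M_\rho(\omega),\qquad M_\rho(\omega):=\int\big(\omega f^s+(1-\omega)g^s\big)^p .
\]
With $\bar f_\omega:=\omega f+(1-\omega)g$ and the Kullback-Leibler divergence $\KL$, the mutual information is
\[
 I(\omega):=\omega\KL(f,\bar f_\omega)+(1-\omega)\KL(g,\bar f_\omega).
\]
Finally, put $a:=\log(2/\alpha)$, $b:=\log(2/\beta)$, and
\[
 \nu(\omega):=\inf_{\rho>0}\frac{\rho a+b}{\Gamma_\rho(\omega)},\qquad
 \nu^*:=\inf_{0<\omega<1}\nu(\omega),\qquad
 \kappa:=\frac2{e\log2}=1.0614\ldots
\]
The first lemma compares $\omega=1/2$ with the other proportions. The second links $\nu$ to the sample sizes.

\begin{lemma}\label{lem:gallager}
Let $F\ne G$, $\rho>0$, $0<\omega<1$, and $\lambda:=\min(\omega,1-\omega)$.
\begin{enumerate}[(i)]
\item We have $\rho p^{-2}\lambda^\rho I(\omega)\le\Gamma_\rho(\omega)\le\rho\log2$. In particular, $\nu^*\ge a/\log2$.
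\item We have
\[
 \Gamma_\rho(\omega)\le c_\rho\,\Gamma_\rho(1/2),\qquad c_\rho:=\frac{2\rho\,(1+\rho)^{-1-1/\rho}}{1-2^{-\rho}},
\]
and $c_\rho$ is the smallest constant for which this holds for all $F$, $G$ and $\omega$.
\item If $\alpha\le\beta$, then $\nu(1/2)\le\kappa\,\nu^*$.
\end{enumerate}
\end{lemma}

The constant $c_\rho$ tends to $\kappa$ as $\rho\to0$, which is the case of \citet{majani1991}. It equals $1$ at $\rho=1$ and tends to $2$ as $\rho\to\infty$. Part (iii) therefore needs a separate argument for large $\rho$.

\begin{lemma}\label{lem:size}
\begin{enumerate}[(i)]
\item Let $F\neq G$, $\alpha,\beta,\omega\in(0,1)$ and $L:=\lfloor\nu(\omega)\rfloor+1$. The fixed design with $m=\lceil\omega L+\sqrt{L/2}\,\rceil$ and $n=\lceil(1-\omega)L+\sqrt{L/2}\,\rceil$ admits a permutation test of level $\alpha$ and power at least $1-\beta$.
\item For every $\varepsilon\in(0,1)$ there is an $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $\beta\in[\alpha,1/2]$ and all $F\ne G$,
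\[
 \Nad\ge(1-\varepsilon)\nu^*\qquad\text{and}\qquad\Neq\ge(1-\varepsilon)\,a/I(1/2).
\]
\item The first bound in (ii) also holds for tests that have level $\alpha$ only under $\Hy_0$, provided that the design is fixed or that $\beta$ is held fixed. In the latter case $\alpha_0$ may depend on $\beta$.
\end{enumerate}
\end{lemma}

The two lemmas are proved in Appendices A and B.

\begin{theorem}\label{thm:main}
As $\alpha\to0$, both $\Nad/\nu^*$ and $\Nfix/\nu^*$ tend to $1$, uniformly over all $F\ne G$ and all $\beta\in[\alpha,1/2]$. Moreover,
\begin{equation}\label{main}
 \lim_{\alpha\to0}\ \sup_{F\ne G}\ \sup_{\alpha\le\beta\le1/2}\ \frac{\Neq}{\Nad}=\frac2{e\log2}.
\end{equation}
The limit is the same if $\beta\le1/2$ is held fixed and $F$, $G$ range only over shifted exponential distributions.
\end{theorem}

\begin{proof}
The design in Lemma~\ref{lem:size}(i) has at most $L+\sqrt{2L}+2$ subjects, and it has $m=n$ if $\omega=1/2$. Since $\nu(\omega)\ge a/\log2\to\infty$, we get
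\[
 \Nfix\le(1+o(1))\nu^*,\qquad\Neq\le(1+o(1))\nu(1/2),
\]
with $o(1)$ depending on $\alpha$ only. Lemma~\ref{lem:size}(ii) now gives the first statement. Together with Lemma~\ref{lem:gallager}(iii), it shows that the upper limit in (\ref{main}) is at most $\kappa$.

For the lower bound, let $F$ be standard exponential and let $G$ be $F$ shifted to the right by $\theta>0$. Then $g=0$ on $(0,\theta)$ and $f=e^{-\theta}g$ on $(\theta,\infty)$. With $t:=1-e^{-\theta}$ and the binary entropy $H$, this gives $I(\omega)=H(\omega t)-\omega H(t)$. Hence $I(\omega)/t\to\omega\log(1/\omega)$ as $\theta\to0$. Fix $\theta$ and $\beta$. By Lemma~\ref{lem:size}(i) and Lemma~\ref{lem:gallager}(i),
\[
 \limsup_{\alpha\to0}\frac{\Nad}a\le\inf_{\rho>0}\frac\rho{\Gamma_\rho(1/e)}\le\frac1{I(1/e)} .
\]
Lemma~\ref{lem:size}(ii) then yields $\liminf_{\alpha\to0}\Neq/\Nad\ge I(1/e)/I(1/2)$, and this quotient tends to $\kappa$ as $\theta\to0$.
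\end{proof}

In the range of the theorem, adaptation thus gains nothing to first order over the best fixed design. That design is found by minimizing $(\rho a+b)/\Gamma_\rho(\omega)$ over two real variables. Because the convergence is uniform, the theorem also covers small effects and rare events that vary with $\alpha$. The worst case is approached within the ordinary shift model, with a share $1/e$ of the subjects in one group.

Some lower bound on $\beta$ is necessary. Take the same exponential pair and $\beta=\alpha^k$. Under equal allocation, all outcomes exceed $\theta$ with probability $e^{-\theta N/2}$. On this event the likelihood does not depend on the assignment, so a permutation test rejects with conditional probability at most $\alpha$. Therefore $\Neq\ge(2/\theta)\log((1-\alpha)/\beta)$, and Lemma~\ref{lem:size}(i) gives
\[
 \liminf_{\alpha\to0}\frac{\Neq}{\Nfix}\ge\frac{2k\,\Gamma_\rho(\omega)}{\theta(\rho+k)}\qquad\text{for all $\rho>0$ and $0<\omega<1$.}
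\]
As $\rho\to\infty$, $\Gamma_\rho(\omega)\to-\log\int f^\omega g^{1-\omega}=\omega\theta$. The right side can therefore be brought arbitrarily close to $2$ when $k$ is large.

So far the test for equal groups was allowed to depend on $F$ and $G$. For a fixed alternative this is not needed. Choose nested partitions of $\mathbb R$, the $N$-th having at most $\sqrt N$ cells, that together generate the Borel sets. Let $m_c$ and $n_c$ be the group counts in cell $c$. For equal groups, the likelihood ratio statistic of this contingency table is
\[
 S_N:=\prod_c\Big(\frac{2m_c}{m_c+n_c}\Big)^{m_c}\Big(\frac{2n_c}{m_c+n_c}\Big)^{n_c},
\]
where factors with exponent zero equal $1$. Let $N_S$ be the smallest even $N$ for which the permutation test based on $S_N$, with $m=n$, has power at least $1-\beta$.

\begin{corollary}\label{cor}
For every fixed pair $F\ne G$, we have $\limsup_{\alpha\to0}\sup_{\alpha\le\beta\le1/2}N_S/\Nad\le\kappa$.
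\end{corollary}

The proof, in Appendix C, adds to Theorem~\ref{thm:main} the classical argument for the optimality of multinomial likelihood ratio tests (\citealp{hoeffding1965}; see \citealp{ramdas2026}, for permutation tests on finite tables).

\section{Conclusion}

Equal allocation is robust for the non-parametric two-sample problem as a whole. Among fixed designs it maximizes the average power of the best permutation test, for all distributions and sample sizes. At small levels, and for powers between $1/2$ and $1-\alpha$, it needs at most about $6.15\%$ more subjects than any design of prespecified size analyzed by any randomization test.

Theorem~\ref{thm:main} is a limit statement and gives no numerical guarantee at a particular level such as $0.05$. It compares the best tests of the respective designs. It does not bound the loss of a prescribed statistic, such as the Wilcoxon-Mann-Whitney statistic, relative to its own best allocation. Early stopping is not considered. We do not know the largest $k$ for which (\ref{main}) holds on the range $\beta\ge\alpha^k$. Nor do we know how much adaptive designs can gain when $\beta$ is a power of $\alpha$ and the test need only be valid for identically distributed outcomes.

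\section*{Appendix}

Throughout, $u:=f^s$, $v:=g^s$ and $w:=\omega u+(1-\omega)v$. Since $w^p\le f+g$, the function $M_\rho(\omega)$ is jointly continuous. For $0<\omega<1$ the ratios $U:=u/w$ and $V:=v/w$ are bounded, which justifies the differentiations under the integral below. The function $M_\rho$ is strictly convex with $M_\rho(0)=M_\rho(1)=1$, so it has a unique minimizer in $(0,1)$.

Let $\omega$ be this minimizer, $\Gamma:=\Gamma_\rho(\omega)$, and $h:=w^p/M_\rho(\omega)$, which is a probability density. The equation $M_\rho'(\omega)=0$ reads $\E_hU=\E_hV$. Since $\omega U+(1-\omega)V=1$, we obtain
\begin{equation}\label{center}
 \E_hU=\E_hV=1,\qquad f=e^{-\Gamma}U^ph,\qquad g=e^{-\Gamma}V^ph,\qquad\E_hU^p=\E_hV^p=e^\Gamma .
\end{equation}
We also use the monotone form of l'H\^opital's rule. If two functions vanish at $0$, the second has a positive derivative, and the quotient of the derivatives is monotone, then the quotient of the functions is monotone in the same direction.

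\subsection*{A: Proof of Lemma \ref{lem:gallager}}

$(i)$ From $w^p\ge\omega^pf+(1-\omega)^pg$ we get $M_\rho(\omega)\ge\omega^p+(1-\omega)^p\ge2^{-\rho}$. For the lower bound, let $T_j:=f_j/\bar f_\omega\in[0,1/\lambda]$, so that $\omega T_1+(1-\omega)T_0=1$. Put $c:=\rho p^{-2}\lambda^\rho\le s(1-s)\lambda^{1-s}$. The function $1-t^s-ct\log t$ is then convex on $[0,1/\lambda]$ and vanishes at $t=1$. As $\omega T_1^s+(1-\omega)T_0^s\le1$, it follows that
\[
 1-\big(\omega T_1^s+(1-\omega)T_0^s\big)^p\ge1-\omega T_1^s-(1-\omega)T_0^s\ge c\big(\omega T_1\log T_1+(1-\omega)T_0\log T_0\big).
\]
Integration against $\bar f_\omega$ gives $\Gamma_\rho(\omega)\ge1-M_\rho(\omega)\ge cI(\omega)$.

\medskip
$(ii)$ By exchanging $F$ and $G$, we may assume $\omega\ge1/2$ if $\rho\ge1$, and $\omega\le1/2$ if $\rho<1$. We first reduce the claim to distributions on two points. With $\psi_\omega(r):=(\omega r+1-\omega)^p-(\omega r)^p$ for $r\ge0$,
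\[
 M_\rho(\omega)=\omega^p+\int\psi_\omega(u/v)\,dG .
\]
Each $\psi_\omega$ is strictly increasing. With $k:=(1-\omega)/\omega$ and $t:=1/r$,
\[
 \frac{\psi_\omega'(r)}{\psi_{1/2}'(r)}=(2\omega)^p\,\frac{(1+kt)^\rho-1}{(1+t)^\rho-1}.
\]
In the last fraction, the quotient of the $t$-derivatives is $k\{(1+kt)/(1+t)\}^{\rho-1}$. It is non-increasing by our assumption on $\omega$. So $\psi_\omega'/\psi_{1/2}'$ is non-decreasing in $r$, which means that $\psi_\omega\circ\psi_{1/2}^{-1}$ is convex. Since $2^{-\rho}\le M_\rho(1/2)<1$, there is an $r\in[0,1)$ with $\psi_{1/2}(r)=\int\psi_{1/2}(u/v)\,dG$. Jensen's inequality gives
\begin{equation}\label{twopoint}
 M_\rho(\omega)\ge\tilde M(\omega):=\omega^p(1-r^p)+(1-\omega+\omega r)^p,\qquad M_\rho(1/2)=\tilde M(1/2).
\end{equation}
Here $\tilde M$ is the function $M_\rho$ of the two-point distributions $(1-r^p,r^p)$ and $(0,1)$.

Let $\omega_1\in(0,1)$ minimize $\tilde M$, and put
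\[
 x:=\omega_1(1-r),\qquad y:=\frac{1-x}{\omega_1(1+r)}.
\]
The equation $\tilde M'(\omega_1)=0$ reads $\omega_1^\rho(1-r^p)=(1-r)(1-x)^\rho$. Using it and $1-x+xy=2(1-x)/(1+r)$, we find
\begin{equation}\label{xy}
 \tilde M(\omega_1)=(1-x)^\rho,\qquad
 \frac{\tilde M(1/2)}{\tilde M(\omega_1)}=\frac{1-x+xy^p}{(1-x+xy)^p},\qquad
 y^\rho=\frac{1-r^p}{(1-r)(1+r)^\rho}.
\end{equation}
For $\rho\ge1$, convexity of $t^\rho$ gives
\[
 (1-r)(1+r)^\rho+r\cdot r^\rho\ge1
 \qquad\text{and}\qquad
 \frac{1-r^p}{p(1-r)}=\frac1{1-r}\int_r^1t^\rho\,dt\ge\Big(\frac{1+r}2\Big)^\rho .
\]
For $\rho<1$ both inequalities are reversed. In either case, $y$ lies between $1$ and $y_0:=p^{1/\rho}/2$. The convex function $\gamma(y):=y^p-1-p(y-1)$ has its minimum $0$ at $y=1$, so
\[
 0\le\gamma(y)\le\gamma(y_0)=\rho-py_0(1-2^{-\rho})=\rho(1-1/c_\rho).
\]
Now
\[
 \log\frac{\tilde M(1/2)}{\tilde M(\omega_1)}
 =\int_0^x\Big(\frac{y^p-1}{1-t+ty^p}-\frac{p(y-1)}{1-t+ty}\Big)dt
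 \le\int_0^x\frac{\gamma(y)}{1-t+ty}\,dt
 \le\gamma(y_0)\log\frac1{1-x}.
\]
The first inequality holds because $y^p-1$ and $y^p-y$ have the same sign. By (\ref{xy}), the right side equals $-(1-1/c_\rho)\log\tilde M(\omega_1)$. With (\ref{twopoint}) we conclude that
\[
 \Gamma_\rho(1/2)=-\log\tilde M(1/2)\ge-\frac{\log\tilde M(\omega_1)}{c_\rho}\ge\frac{\Gamma_\rho(\omega)}{c_\rho}.
\]
For sharpness, let $r\to1$ in the two-point example. Then $-\log\tilde M(\omega)\sim p(1-r)(\omega-\omega^p)$, and
\begin{equation}\label{crho}
 \max_{0<\omega<1}\frac{2\omega(1-\omega^\rho)}{1-2^{-\rho}}=c_\rho ,
\end{equation}
the maximum being attained at $\omega=p^{-1/\rho}$.

\medskip
$(iii)$ If $F$ and $G$ are mutually singular, then $M_\rho(\omega)=\omega^p+(1-\omega)^p$ and $\nu(1/2)=\nu^*$. Otherwise $M_\rho\ge\int\min(f,g)>0$. Together with (i), this shows that $\Gamma_\rho(\omega)/(\rho a+b)$ tends to zero, uniformly in $\omega$, as $\rho\to0$ and as $\rho\to\infty$. It therefore attains its maximum $1/\nu^*$ at an interior point $(\rho,\omega)$. We may assume $\omega\ge1/2$, and we write $\Gamma:=\Gamma_\rho(\omega)$. It suffices to show that $\Gamma\le\kappa\,\Gamma_\rho(1/2)$.

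Suppose first that $\rho\le2.6$. For each fixed $\omega$, the quotient in (\ref{crho}) is monotone in $\rho$ by l'H\^opital's rule. Its limit as $\rho\to0$ is $2\omega\log(1/\omega)/\log2\le\kappa$. Since $c_{2.6}=1.0568\ldots<\kappa$, we have $c_\rho\le\kappa$, and (ii) applies.

Now let $\rho>2.6$. We use the optimality of $\rho$ to show that $\omega$ is close to $1/2$. Put $k:=(1-\omega)/\omega\le1$ and $B:=e^{\Gamma/\rho}>1$. By (\ref{center}) and $U\le1/\omega$, we have $B^\rho=\E_hU^p\le\omega^{-\rho}$. Jensen's inequality for the probability density $Vh$ gives $\E_hV^2\le(\E_hV^p)^{1/\rho}=B$. Thus
\begin{equation}\label{B}
 B\le1/\omega=1+k,\qquad\E_h(V-1)^2\le B-1 .
\end{equation}
Differentiation with respect to $\rho$ yields
\[
 \partial_\rho\Gamma_\rho(\omega)=\E_h\big(\omega U\log U+(1-\omega)V\log V\big)=\E_h\chi(\omega U),
 \qquad\chi(x):=x\log\frac x\omega+(1-x)\log\frac{1-x}{1-\omega}.
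\]
By Taylor's formula, $\chi(x)/(x-\omega)^2=\int_0^1(1-t)\chi''(\omega+t(x-\omega))\,dt$. This is convex in $x$, because $\chi''(x)=1/(x(1-x))$ is convex. Its maximum on $[0,1]$ is therefore the larger of $\log(1/\omega)/(1-\omega)^2$ and $\log(1/(1-\omega))/\omega^2$. The first is the larger, since $t\log(1/t)/(1-t)$ is increasing on $(0,1)$. As $\omega U-\omega=-(1-\omega)(V-1)$, we get $\chi(\omega U)\le\log(1/\omega)(V-1)^2$. Stationarity in $\rho$ and $b\le a$ now give
\[
 \rho\log B=\Gamma=(\rho+b/a)\,\partial_\rho\Gamma_\rho(\omega)\le p\log(1/\omega)\,(B-1).
\]
The function $\log B/(B-1)$ is decreasing, so by (\ref{B}) it is at least $\log(1/\omega)/k$. Hence
\begin{equation}\label{odds}
 k\ge\rho/p .
\end{equation}

We have $(U+V)/2=1+x$ with $x:=(1-k)(V-1)/2$. From $V-1\le1/k$ and (\ref{odds}) it follows that $-1\le x\le1/(2\rho)$. By Taylor's formula,
\[
 (1+x)^p\le1+px+p\rho x^2\int_0^1(1-t)e^{t/2}\,dt\le1+px+0.6\,p\rho x^2,
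\]
as the integral equals $4\sqrt e-6$. We take expectations and use (\ref{B}) together with $B-1\le\frac{B+1}2\log B\le(1+k/2)\Gamma/\rho$. This gives
\[
 \Gamma-\Gamma_\rho(1/2)=\log\E_h(1+x)^p\le0.15\,p\,(1-k)^2(1+k/2)\,\Gamma\le0.15\,\frac{3p-1}{2p^2}\,\Gamma .
\]
In the last step we used (\ref{odds}) and the fact that $(1-k)^2(1+k/2)$ decreases on $[0,1]$. For $p\ge3.6$ the final factor in front of $\Gamma$ is at most $0.0568$, whereas $1-1/\kappa=0.0579\ldots$ \qed

\subsection*{B: Proof of Lemma \ref{lem:size}}

$(i)$ Choose $\rho$ with $L\Gamma_\rho(\omega)\ge\rho a+b$. First give $L$ subjects independent labels with $\pr(J_t=1)=\omega$, and reject if
\begin{equation}\label{S}
 S:=\prod_{t=1}^L\frac{f_{J_t}(Z_t)^s}{w(Z_t)}\ge e^a,
\end{equation}
where $0/0:=1$. For every fixed vector of outcomes, $S$ has mean $1$ over the labels, so the level is at most $e^{-a}=\alpha/2$. Under the alternative, $\E S^{-\rho}=M_\rho(\omega)^L$, because $1-s\rho=s$. The type II error is thus at most $e^{\rho a}M_\rho(\omega)^L\le\beta/2$. This is Gallager's bounding technique.

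By Chebyshev's inequality, $|\sum_tJ_t-\omega L|\le\sqrt{L/2}$ has probability at least $1/2$. Conditioning the labels on this event at most doubles both error probabilities. Next add $m+n-L$ subjects, whose outcomes are ignored, so that the groups have sizes $m$ and $n$. Finally, distribute these $m+n$ roles over the subjects by a uniform random permutation. The resulting labels follow the fixed design $(m,n)$, and the error bounds are unchanged. Given the labels, the permutation is independent of the outcomes. Averaging the test over it therefore gives a function $\varphi(j,z)$ with the required level and power.

\medskip
$(ii)$ The proof has two parts, according to whether $b$ is small compared with $a$.

\emph{Small $b$.} Let $\eta\in(0,1)$. The function $I$ is concave, vanishes at $0$ and $1$, and has derivative $\KL(f,\bar f_\omega)-\KL(g,\bar f_\omega)$. At its maximizer $\omega$, both divergences therefore equal $I^*:=\max I$. Put $\omega':=(1-\eta)\omega+\eta/2$ and $h:=\bar f_{\omega'}$. By convexity,
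\[
 \KL(f_j,h)\le(1-\eta)I^*+2\eta I(1/2)\le(1+\eta)I^*\qquad(j=0,1).
\]
Moreover $f_j/h\le2/\eta$, and $t\log^2t\le C_\eta(t\log t-t+1)$ on $[0,2/\eta]$ for a constant $C_\eta$. Hence $\int f_j\log^2(f_j/h)\le C_\eta\KL(f_j,h)$.

Consider any design with $NI^*\le(1-\eta)a$. The log-likelihood ratio of the alternative against independent outcomes with density $h$ is $\Lambda:=\sum_t\log(f_{J_t}(Z_t)/h(Z_t))$, since the factor $\pi$ cancels. Under the alternative, the conditional means of the summands, given the past and $J_t$, add up to at most $(1-\eta^2)a$. The remainder is a martingale with variance at most $2C_\eta a$. Every test of level $\alpha$ thus satisfies
\[
 \Pow(\varphi)\le\pr\big(\Lambda>(1-\eta^2/2)a\big)+\alpha e^{(1-\eta^2/2)a}\le\frac{8C_\eta}{\eta^4a}+2e^{-\eta^2a/2}.
\]
This is below $1/2$ once $a$ exceeds a bound depending only on $\eta$. Then $\Nad\ge(1-\eta)a/I^*$. For equal groups, use $h=\bar f_{1/2}$ instead. The conditional means then add up to exactly $NI(1/2)$, and the same argument proves the second bound of (ii).

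If $b\le\eta^2a$, then Lemma~\ref{lem:gallager}(i) with $\rho=\eta$, together with $I(\omega')\ge(1-\eta)I^*$, gives
\[
 \nu^*\le\frac{\eta a+b}{\Gamma_\eta(\omega')}\le\frac{(1+\eta)^3(2/\eta)^\eta}{1-\eta}\cdot\frac a{I^*}.
\]
The first factor tends to $1$ as $\eta\to0$. We can therefore fix $\eta$, depending only on $\varepsilon$, such that $\Nad\ge(1-\varepsilon)\nu^*$ whenever $b\le\eta^2a$ and $a$ is large.

\emph{Large $b$.} Let $\eta^2a<b\le a$, and suppose that $\Nad\le(1-\varepsilon)\nu^*$. After adding ignored subjects, we have a design of size $N=\lfloor(1-\varepsilon)\nu^*\rfloor$ and a randomization test $\varphi$ of level $\alpha$ and power at least $1-\beta$. With $\Gamma_\rho^*:=\max_\omega\Gamma_\rho(\omega)$,
\begin{equation}\label{budget}
 N\Gamma^*_\rho\le(1-\varepsilon)(\rho a+b)\qquad\text{for all }\rho>0.
\end{equation}
We construct a law $Q$ under which both rejection and acceptance are unlikely. Put $\delta:=\varepsilon\eta^2/6$. Below, $C$ denotes constants depending only on $\delta$.

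For $\rho\in[\delta,1/\delta]$, take $h_\rho=h$, $U$ and $V$ from (\ref{center}). Then $q_{1,\rho}:=Uh_\rho$ and $q_{0,\rho}:=Vh_\rho$ are probability densities. For an outcome drawn from $q_{j,\rho}$, define
\[
 \xi:=\log\frac{q_{j,\rho}}{h_\rho},\qquad\zeta:=\log\frac{q_{j,\rho}}{f_j}.
\]
By (\ref{center}),
\begin{equation}\label{line}
 \rho\xi+\zeta=\Gamma_\rho^*,\qquad\E e^{\rho\xi}=e^{\Gamma^*_\rho},\qquad\E e^{-\xi}\le1,\qquad\E e^{-\zeta}\le1 .
\end{equation}
The means of $\xi$ and $\zeta$ are divergences and hence non-negative. By (\ref{line}) they are at most $\Gamma_\rho^*/\delta$. For all real $x$,
\[
 \delta^2x^2/2\le(e^{\rho x}-1-\rho x)+\rho(e^{-x}-1+x).
\]
Thus $\delta^2\E\xi^2/2\le e^{\Gamma_\rho^*}-1\le C\Gamma_\rho^*$, where we used $\Gamma_\rho^*\le\rho\log2$. By (\ref{budget}), the means and the variances of $\xi$ and $\zeta$ are all at most $Ca/N$.

Let $K:=\lceil\sqrt a\,\rceil$. Since $\nu^*\ge a/\log2$, we have $N\ge K$ for large $a$. Split the subjects into $K$ consecutive blocks of length at most $2N/K$. Choose a grid of $K$ points in $[\delta,1/\delta]$ that comes within $1/(\delta K)$ of every point of this interval. Under $Q$, labels are assigned by the given design, and outcomes in block $i$ are drawn from $q_{J_t,\rho_i}$. The grid point $\rho_i$ is determined by the earlier blocks, as described next. Put
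\[
 W_i:=\sum_{t\in\text{block }i}\Big((\xi_t,\zeta_t)-\frac{1-\varepsilon}N(a,b)\Big)\in\mathbb R^2 .
\]
However $\rho_i$ is chosen, (\ref{budget}), (\ref{line}) and the moment bounds give
\begin{equation}\label{block}
 \langle(\rho_i,1),W_i\rangle\le0,\qquad\E_Q|W_i|^2\le C\Big(\frac{a^2}{K^2}+\frac aK\Big)\le Ca .
\end{equation}

Let $d_i$ be the distance of $W_1+\dots+W_i$ from the convex cone
\[
 \mathcal C:=\{x\in\mathbb R^2:\ \delta x_1+x_2\le0,\ x_1+\delta x_2\le0\},
\]
with $d_0=0$. The difference between $W_1+\dots+W_{i-1}$ and its projection on $\mathcal C$ lies in the polar cone. It therefore has the form $c\cdot(\rho',1)$ with $0\le c\le d_{i-1}$ and $\rho'\in[\delta,1/\delta]$; if $c=0$, take $\rho'=1$. Let $\rho_i$ be the grid point nearest to $\rho'$, the smaller one in case of a tie. By (\ref{block}),
\[
 d_i^2\le|c(\rho',1)+W_i|^2\le d_{i-1}^2+\frac{2d_{i-1}|W_i|}{\delta K}+|W_i|^2\le\Big(1+\frac1K\Big)d_{i-1}^2+(1+\delta^{-2})|W_i|^2 .
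\]
Hence $\E_Qd_K^2\le CKa\le Ca^{3/2}$.

Put $\Lambda_0:=\sum_t\xi_t$ and $\Lambda_1:=\sum_t\zeta_t$. By (\ref{line}), $\E_Qe^{-\Lambda_0}\le1$ and $\E_Qe^{-\Lambda_1}\le1$. Markov's inequality shows that
\[
 \Omega:=\{d_K\le\delta a/2,\ \Lambda_0\ge-a,\ \Lambda_1\ge-a\}
 \qquad\text{has}\qquad Q(\Omega)\ge1-Ca^{-1/2}-2e^{-a}.
\]
On $\Omega$, the vector $x:=(\Lambda_0,\Lambda_1)-(1-\varepsilon)(a,b)$ has both coordinates at least $-2a$. Also, $\delta x_1+x_2$ and $x_1+\delta x_2$ are at most $\delta a$. So both coordinates are at most $3\delta a\le\varepsilon b/2$, and
\[
 \Lambda_0\le(1-\varepsilon/2)a,\qquad\Lambda_1\le(1-\varepsilon/2)b\qquad\text{on }\Omega .
\]

The density of $Q$ with respect to the alternative is $e^{\Lambda_1}$. Therefore
\[
 \E_Q\big((1-\varphi)1_\Omega\big)\le e^{(1-\varepsilon/2)b}\beta=2e^{-\varepsilon b/2}.
\]
For each of the $K^K$ sequences $r=(r_1,\dots,r_K)$ of grid points, let $P_r$ be the law of the experiment with independent outcomes of density $h_{r_i}$ in block $i$, whatever the labels. By (\ref{level}), $\E_{P_r}\varphi\le\alpha$. On the event $(\rho_1,\dots,\rho_K)=r$, the density of $Q$ with respect to $P_r$ is $e^{\Lambda_0}$. Summing over $r$ gives
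\[
 \E_Q(\varphi1_\Omega)\le K^Ke^{(1-\varepsilon/2)a}\alpha=2K^Ke^{-\varepsilon a/2}.
\]
Altogether,
\[
 1-Ca^{-1/2}-2e^{-a}\le Q(\Omega)\le2e^{-\varepsilon\eta^2a/2}+2K^Ke^{-\varepsilon a/2}.
\]
As $K\log K=o(a)$, this is impossible once $a$ exceeds a bound that depends only on $\varepsilon$.

\medskip
$(iii)$ The argument for small $b$ uses the level only under $\Hy_0$, and it covers every fixed $\beta$ when $a$ is large. It remains to treat large $b$ for a fixed design. Use a single $\rho$ for all subjects, and let $x(\rho):=\E_Q\sum_iW_i$. Then $\rho x_1(\rho)+x_2(\rho)\le0$. The unique minimizer of $M_\rho$ is continuous in $\rho$, and by dominated convergence so is $x(\rho)$.

Choose $\rho=\delta$ if $x_1(\delta)\le0$, and otherwise $\rho=1/\delta$ if $x_1(1/\delta)\ge0$. If neither holds, choose a zero of $x_1$. In each case $x(\rho)\in\mathcal C$. The group sizes are not random, so $\E_Qd_K^2\le\E_Q|\sum_iW_i-x(\rho)|^2\le Ca$. The proof ends as before, and only identically distributed outcomes with density $h_\rho$ are needed as a null distribution. \qed

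\subsection*{C: Proof of Corollary \ref{cor}}

Let $k\le\sqrt N$ be the number of cells. We have
\[
 S_N=\prod_c\max_{0\le q\le1}(2q)^{m_c}(2-2q)^{n_c}.
\]
For fixed outcomes and independent fair labels, the mean of the factor of cell $c$ is a sum of $m_c+n_c+1$ binomial probabilities. So the mean of $S_N$ is at most $(N+1)^k$. Equal group sizes have probability at least $1/(N+1)$. Hence the permutation test rejects whenever $S_N\ge(N+1)^{k+1}/\alpha$.

Fix $\rho$. The statistic $S_N$ is at least as large as the statistic $S$ of (\ref{S}), formed with $L=N$, $\omega=1/2$ and the cell probabilities of $F$ and $G$. Let $\Gamma_{\rho,N}$ be Gallager's function of these cell probabilities at $\omega=1/2$. As in Appendix B(i), the type II error is at most
\[
 (N+1)^{1+\rho(k+1)}\exp(\rho a-N\Gamma_{\rho,N}).
\]
Martingale convergence for the bounded densities relative to $(F+G)/2$ gives $\Gamma_{\rho,N}\to\Gamma_\rho(1/2)$. Since $k\log N=o(N)$, we obtain $N_S\le(1+o(1))(\rho a+b)/\Gamma_\rho(1/2)$ as $\alpha\to0$, uniformly in $\beta$.

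The function $t\mapsto\inf_\rho(\rho+t)/\Gamma_\rho(1/2)$ is positive, concave and upper semicontinuous on $[0,1]$, and hence continuous. By compactness, finitely many values of $\rho$ attain it within a factor $1+\varepsilon$ for all $t=b/a$. Thus $N_S\le(1+o(1))\nu(1/2)$ uniformly in $\beta\in[\alpha,1/2]$. Lemmas~\ref{lem:gallager}(iii) and~\ref{lem:size}(ii) complete the proof. \qed

\begin{thebibliography}{99}

\bibitem[Alsan(2015)]{alsan2015}
Alsan, M. (2015). Extremality for Gallager's reliability function $E_0$. \emph{IEEE Transactions on Information Theory}, 61. arXiv:1312.4468.

\bibitem[Augustin(1978)]{augustin1978}
Augustin, U. (1978). \emph{Noisy Channels}. Habilitation thesis, Universit\"at Erlangen-N\"urnberg.

\bibitem[Azriel et~al.(2012)]{azriel2012}
Azriel, D., Mandel, M., and Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. \emph{Biometrika}, 99:101--113.

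\bibitem[Blackwell(1956)]{blackwell1956}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8.

\bibitem[B\"urkner et~al.(2017)]{buerkner2017}
B\"urkner, P.-C., Doebler, P., and Holling, H. (2017). Optimal design of the Wilcoxon-Mann-Whitney-test. \emph{Biometrical Journal}, 59:25--40. arXiv:2211.12556.

\bibitem[Dempster and Schatzoff(1965)]{dempster1965}
Dempster, A.~P. and Schatzoff, M. (1965). Expected significance level as a sensitivity index for test statistics. \emph{Journal of the American Statistical Association}, 60:420--436.

\bibitem[Dette and O'Brien(2004)]{dette2004}
Dette, H. and O'Brien, T.~E. (2004). Efficient experimental design for the Behrens-Fisher problem with application to bioassay. \emph{The American Statistician}, 58:138--143.

\bibitem[Gallager(1965)]{gallager1965}
Gallager, R.~G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11:3--18.

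\bibitem[Guill\'en i F\`abregas et~al.(2013)]{guillen2013}
Guill\'en i F\`abregas, A., Land, I., and Martinez, A. (2013). Extremes of error exponents. \emph{IEEE Transactions on Information Theory}, 59. arXiv:1212.1098.

\bibitem[H\'ajek(1974)]{hajek1974}
H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{The Annals of Statistics}, 2:75--83.

\bibitem[Happ et~al.(2019)]{happ2019}
Happ, M., Bathke, A.~C., and Brunner, E. (2019). Optimal sample size planning for the Wilcoxon-Mann-Whitney test. \emph{Statistics in Medicine}, 38:363--375.

\bibitem[Hoeffding(1965)]{hoeffding1965}
Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{The Annals of Mathematical Statistics}, 36:369--401.

\bibitem[Hu and Rosenberger(2006)]{hu2006}
Hu, F. and Rosenberger, W.~F. (2006). \emph{The Theory of Response-Adaptive Randomization in Clinical Trials}. Wiley.

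\bibitem[Lehmann and Stein(1949)]{lehmann1949}
Lehmann, E.~L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{The Annals of Mathematical Statistics}, 20:28--45.

\bibitem[Majani and Rumsey(1991)]{majani1991}
Majani, E.~E. and Rumsey, H. (1991). Two results on binary-input discrete memoryless channels. In \emph{Proceedings of the IEEE International Symposium on Information Theory}, page 104.

\bibitem[Nakibo\u{g}lu(2019)]{nakiboglu2019}
Nakibo\u{g}lu, B. (2019). The sphere packing bound for DSPCs with feedback \`a la Augustin. \emph{IEEE Transactions on Communications}, 67. arXiv:1806.11531.

\bibitem[Proschan(1965)]{proschan1965}
Proschan, F. (1965). Peakedness of distributions of convex combinations. \emph{The Annals of Mathematical Statistics}, 36:1703--1706.

\bibitem[Ramdas(2026)]{ramdas2026}
Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

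\bibitem[Shulman and Feder(2004)]{shulman2004}
Shulman, N. and Feder, M. (2004). The uniform distribution as a universal prior. \emph{IEEE Transactions on Information Theory}, 50:1356--1362.

\bibitem[Simon and Simon(2011)]{simon2011}
Simon, R. and Simon, N.~R. (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. \emph{Statistics \& Probability Letters}, 81:767--772.

\end{thebibliography}

\end{document}
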